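# Over-Taming in RELTA-SGLD: A Sharp Stability Window for Relative-Growth Taming under Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative-growth principle of Zhou and Chen tames stochastic-gradient Langevin dynamics with a denominator of size $K\lambda Q/I$, where $Q$ is the second moment of the oracle and $I$ is the inward drift. When a high-order regularizer dominates the loss, every large $K$ is stable. We determine what happens when this regularizer is weakened, for instance to weight decay. For models homogeneous of degree $L$ and losses of growth $p\in[1,2]$, a regularizer of degree $p(L-1)$ suffices, in place of a degree above $pL$. Below this degree, more taming can destroy stability. For polynomial models with $d$ parameters, $N\ge2$ outputs and a regular zero cone, the chain is governed by
$$\delta=d-LN\,\frac{2K-1}{2K-L},$$
read as $-\infty$ when $1/2<K\le L/2$. It is positive recurrent for $\delta<0$, null recurrent for $0\le\delta\le2$, and transient for $\delta>2$. These thresholds do not depend on the step size, temperature, batch size or regularization strength. With exact gradients, the invariant law has moment index exactly $-\delta$. The same formula gives an obstruction for radial denominators on deep ReLU networks.

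## 1 Introduction

Many learning objectives have the form
$$U(\theta)=\mathcal L(f(\theta))+\frac{\eta}{m}\|\theta\|^m,\qquad \theta\in\mathbb R^d,$$
where $f$ collects the outputs of a model of depth $L$ and the loss $\mathcal L$ grows with exponent $p$. Weight decay is the case $m=2$. The gradient of $U$ is typically superlinear, so explicit schemes such as stochastic gradient Langevin dynamics (SGLD) [2] can diverge [3]. Tamed schemes divide the stochastic gradient by a state-dependent factor:
$$\theta_{n+1}=\theta_n-\lambda\frac{H(\theta_n,Z_{n+1})}{D_\lambda(\theta_n)}+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad D_\lambda\ge1.\tag{1.1}$$

Zhou and Chen [1] calibrate $D_\lambda$ from $I=\langle\theta,\mathbb EH\rangle$ and $Q=\mathbb E\|H\|^2$. If $D_\lambda\ge K\lambda Q/I$ with $K>1/2$, the drift step decreases $\|\theta\|^2$ on average. Their method, RELTA-SGLD, replaces $Q/I$ by a radial upper bound, and they suggest tracking the local ratio as a next step.

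Their analysis, like that of TUSLA [4, 5], obtains the inward drift from a regularizer that dominates the loss. In the present setting this means $m>pL$, so a three-layer network with square loss needs a penalty of degree above six. The related envelope theory [6] also assumes dissipativity at the full growth order of the drift. For a homogeneous model, however, Euler's identity shows that the loss supplies inward drift of its own. We therefore ask: **does the $Q/I$ balance still give stability when the dominating regularizer is removed?**

The answer has three parts.

1. For $m\ge p(L-1)$ it does, for every $K>1/2$ and all small $\lambda$ (Proposition 2.3). This includes two-layer ReLU networks with weight decay.
2. For $m<p(L-1)$ and regular polynomial models, we classify the chain tamed by the exact ratio, including both boundary cases (Theorem 3.2). If $d>LN$, the stable constants $K>1/2$ form a bounded interval.
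3. For $m<p(L-1)$ and ReLU networks whose layers are not all of equal size, no radial denominator that satisfies the balance with $K$ above an explicit value admits an invariant law (Theorem 4.1).

Thus the degree $p(L-1)$ is sharp. Below it, the algorithm can fail at every step size, although the target diffusion is dissipative and the drift step points inward on average outside a ball.

The closest positive results under weak confinement are the exact-gradient samplers of [7, 8]. They keep a confining part of the drift outside the denominator, so they are not of the form (1.1).

Our method follows the Lyapunov approach to Lamperti's problem [9, 10], with a correction for a fast transverse variable. Similar trichotomies hold for reflected Brownian motion in unbounded domains [11], and Bessel processes arise for Langevin diffusions along zero sets [12]. It is known that transverse fluctuations drive gradient methods toward flatter minima [13, 14], and that the rate becomes singular at the edge of stability [15]. Polyak-type steps, of which $I/Q$ is a variant, are used to find flat minima in [16]. The contribution here is to show that this effect decides the global stability of relative-growth taming, and to compute the thresholds.

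## 2 Model and the relative-growth denominator

### 2.1 Homogeneous oracles and one-step balance

In (1.1), $(Z_n)$ is i.i.d., $(\xi_n)$ is an independent sequence of standard Gaussian vectors, and $\theta_0$ is deterministic. All functions are Borel. We write $t=\|\theta\|$.

**Assumption 1 (Homogeneous oracle).** Let $L\ge2$ be an integer, $p\in[1,2]$, $m\ge2$ and $\eta>0$. The oracle is
$$H(\theta,Z)=J(\theta)^\top g(f(\theta),Z)+\eta t^{m-2}\theta,$$
where $f:\mathbb R^d\to\mathbb R^N$ and the following hold.

(i) $J(\theta)\theta=Lf(\theta)$ and $\|J(\theta)\|\le Ct^{L-1}$.

(ii) $Z$ takes finitely many values and, with $\bar g(y)=\mathbb Eg(y,Z)$,
$$\|g(y,Z)\|\le C(1+\|y\|)^{p-1},\qquad \langle y,\bar g(y)\rangle\ge c\|y\|^p-C.$$

Part (i) holds for the Jacobian of a homogeneous polynomial map and for backpropagation in a bias-free ReLU network. Part (ii) covers mini-batches from a finite data set with arbitrary labels, for the square loss ($p=2$) and the Huber and absolute losses ($p=1$). We call the oracle *exact* if $g=\bar g$.

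Set
$$h=\mathbb EH,\quad \sigma^2=\frac{2\lambda}{\beta},\quad \kappa=\frac1K,\quad \gamma=\frac{\lambda}{D_\lambda},\quad v=-\gamma H,\quad w=\gamma\max\{I,1\}.$$
For a Markov chain $(X_n)$, write $\Delta V(x)=\mathbb E_xV(X_1)-V(x)$. Where $I\ge1$, the one-step balance of [1] reads
$$\Delta\|\theta\|^2=-2w+\gamma^2Q+\sigma^2d.\tag{2.1}$$

**Lemma 2.1 (Exterior growth).** Under Assumption 1, outside a ball,
$$I\asymp(1+\|f\|)^p+t^m,\qquad |\langle\theta,H\rangle|\le CI,\qquad \|H\|^2\le CQ,\qquad Q\le C_0\,I\,t^{2r_*},$$
where $2r_*=\max\{2L-2-m(2/p-1),\,m-2\}$. Moreover, $2r_*\le m$ if and only if $m\ge p(L-1)$.

*Proof.* The identity $\langle\theta,H\rangle=L\langle f,g\rangle+\eta t^m$ gives the first two bounds. The third holds because $Z$ has finite range. For the fourth, use
$$Q\le C\big(t^{2L-2}(1+\|f\|)^{2p-2}+t^{2m-2}\big).$$
Here $(1+\|f\|)^{2p-2}\le CI^{2-2/p}\le CI\,t^{-m(2/p-1)}$ and $t^{2m-2}\le CI\,t^{m-2}$. The last assertion follows by rearranging $2r_*\le m$. ∎

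Given a score $\Sigma\ge0$ and a threshold $s_0\ge0$, the RELTA denominator is
$$D_\lambda=\sqrt{1+\big(K\lambda[\Sigma-s_0]_+\big)^2}.\tag{2.2}$$
We consider the *exact score* $\Sigma=Q/\max\{I,1\}$ and the *radial score* $\Sigma=C_0t^{2r_*}$. The latter has the form used in [1], up to a rescaling of $K$ and $s_0$. For both scores, outside a ball,
$$\gamma Q\le\gamma\Sigma I\le(\kappa+\lambda s_0)I.\tag{2.3}$$

### 2.2 Recurrence criteria

Every chain below has the following property.

**(M)** There is a probability measure $\psi$ equivalent to every one-step law. For each ball there is $c>0$ such that all one-step laws from that ball dominate $c\psi$.

For (1.1) one may take $\psi=\mathcal N(0,\tfrac12\sigma^2\mathrm{Id})$, since $v$ is locally bounded. Under (M), the chain is irreducible and aperiodic, and balls are small sets. We use four standard facts [18, Chapters 9, 11, 14 and 18].

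- **(F1)** Suppose $V$ is bounded below, $V$ and $\Delta V$ are locally bounded, and $\Delta V\le-c\phi$ outside a ball for a locally bounded $\phi\ge1$. Then the chain is positive Harris recurrent and its invariant law integrates $\phi$.
- **(F2)** If $V$ is bounded below, $V\to\infty$, and $\Delta V\le0$ outside a ball, then the chain is Harris recurrent.
- **(F3)** If there is no invariant probability, then the probability of lying in any fixed ball at time $n$ tends to zero.
- **(F4)** If $\psi(E)>0$, then almost every path that returns infinitely often to some ball visits $E$ infinitely often.

To exclude invariant laws or their moments, we use an optional-stopping criterion. It is proved in Appendix A.

**Lemma 2.2 (Escape criterion).** Assume (M). Let $V,\phi\ge1$ and $0\le\Psi\le CV$, with $\mathbb E_xV(X_n)<\infty$ for all $x$ and $n$. Suppose $\Omega=\{\Psi>0\}$ is nonempty and $\psi(\Omega^c)>0$. Suppose also that for $x\in\Omega$ we have $\Delta\Psi(x)\ge0$ and $V(X_1)-V(x)\le M+\Xi$, where $\Xi\ge0$ and
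$$\mathbb E_xM=0,\qquad \mathbb E_xM^2\le CV(x)\phi(x),\qquad \mathbb E_x\Xi\le C\phi(x)-C'\Delta V(x)$$
for positive constants $C,C'$. Then no invariant probability integrates $\phi$.

### 2.3 When the balance is sufficient

**Proposition 2.3 (Stability at and above the critical degree).** Under Assumption 1, let $m\ge p(L-1)$ and $K>1/2$. For either score and all sufficiently small $\lambda$, the chain is positive Harris recurrent.

*Proof.* Lemma 2.1 gives $\Sigma\le Ct^m$ outside a ball. Hence $w\ge ct^m/(\lambda^{-1}+CKt^m)$, with $c,C$ independent of $\lambda$. By (2.1) and (2.3), when $\lambda s_0<2-\kappa$,
$$\limsup_{t\to\infty}\Delta\|\theta\|^2\le-(2-\kappa-\lambda s_0)\frac{c}{CK}+\frac{2\lambda d}{\beta}.$$
This is negative for small $\lambda$, and (F1) applies. ∎

## 3 Stability theory below the critical degree

When $m<p(L-1)$, the tamed regularizer is too weak to offset the Gaussian term in (2.1). Stability then depends on the motion near the cone where the model output vanishes. In this section, constants may depend on all fixed parameters, including $\lambda$.

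### 3.1 Regular models and the classification

**Assumption 2 (Regular zero cone).** The map $f$ is a homogeneous polynomial map of degree $L$, its Jacobian is $J$, and $N\ge2$. The cone $\mathcal M=f^{-1}(0)$ is not $\{0\}$, and $J$ has rank $N$ on $\mathcal M\setminus\{0\}$.

**Example 3.1.** Let $L$ be odd and $d>N\ge2$. Consider the depth-$L$ diagonal network with tied weights, $f(\theta)=\Lambda\theta^{\odot L}$. It satisfies Assumption 2 if every $N$ columns of the design matrix $\Lambda$ are independent, because a nonzero vector in $\ker\Lambda$ then has more than $N$ nonzero entries. Almost every homogeneous polynomial map of degree $L$ also satisfies it, by Sard's theorem and the Borsuk–Ulam theorem.

Define
$$\delta=d-LN\,\frac{2K-1}{2K-L}\quad\text{for }K>\frac L2,\qquad \delta=-\infty\quad\text{for }\frac12<K\le\frac L2.\tag{3.1}$$

**Theorem 3.2 (Sharp stability window).** Let Assumptions 1 and 2 hold with $m<p(L-1)$. Use (2.2) with the exact score and $K>1/2$. For all $\lambda,\beta,\eta>0$, $s_0\ge0$ and $\theta_0$, the following hold.

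(i) If $\delta<0$, the chain is positive Harris recurrent. Its invariant law has infinite moments of every order $q\ge-\delta$. If the oracle is exact, all moments of order $0\le q<-\delta$ are finite.

(ii) If $0\le\delta\le2$, the chain is Harris recurrent and has no invariant probability.

(iii) If $\delta>2$, then $\|\theta_n\|\to\infty$ almost surely.

In cases (ii) and (iii),
$$\lim_{n\to\infty}\frac{\mathbb E\|\theta_n\|^2}{n}=\frac{2\lambda\delta}{\beta}.\tag{3.2}$$

If $d\le LN$, every $K>1/2$ is stable. If $d>LN$, then among the constants $K>1/2$,
$$\boxed{\ \text{an invariant law exists}\iff K<\frac L2\cdot\frac{d-N}{d-LN}.\ }$$
For instance, take the square loss, weight decay, and $(L,N,d)=(3,2,10)$. The chain is positive recurrent for $1/2<K<3$, null recurrent for $3\le K\le9/2$, and transient beyond. For $5/2\le K<3$, its invariant law is at infinite $W_2$ distance from the Gibbs law at every step size.

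The proof follows two quantities: the squared norm and the squared distance to $\mathcal M$. With $\chi=2/L-\kappa$, their mean increments are, to leading order,
$$\sigma^2d-(2-\kappa)w\qquad\text{and}\qquad\sigma^2N-\chi w.$$
The exact score makes both depend on the model and the mini-batch noise only through $w$. When $\chi>0$, eliminating $w$ leaves $\sigma^2\delta$, so $\delta$ plays the role of a Bessel dimension. The next subsections make this calculation rigorous.

### 3.2 The drift step

Let $\rho(\theta)=\operatorname{dist}(\theta,\mathcal M)$. Homogeneity, compactness of the sphere and the rank condition give
$$\|f(\theta)\|\asymp t^{L-1}\rho(\theta).\tag{3.3}$$
Fix a small $c_0>0$ and set $\mathcal C=\{\theta\ne0:\rho\le c_0t\}$. On a slightly larger cone, the nearest-point projection $\Pi$ onto $\mathcal M$ and the function $\rho^2$ are smooth. Put $\nu=\theta-\Pi\theta$, and let $P$ be the rank-$N$ orthogonal projection onto the row space of $J(\Pi\theta)$. Taylor's formula gives, on $\mathcal C$,
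$$\|J^\top y\|\asymp t^{L-1}\|y\|,\qquad J\nu=f+O(t^{L-2}\rho^2),\qquad \|J(\mathrm{Id}-P)\|\le Ct^{L-2}\rho.\tag{3.4}$$
Also $\nabla\rho^2(\theta)=2\nu$, $\nabla^2\rho^2(\Pi\theta)=2P$ and $\nabla^3\rho^2=O(1/t)$. Hence, for $\theta\in\mathcal C$ and every $y\in\mathbb R^d$,
$$\rho(\theta+y)^2=\rho^2+2\langle\nu,y\rangle+\|Py\|^2+O\big((\rho+\|y\|)\|y\|^2/t\big).\tag{3.5}$$
For $\|y\|\ge ct$, this holds because every term is $O(\|y\|^2)$.

Set $\zeta=\frac14\min\{1,p(L-1)-m\}$ and $\mathcal G=\{t\ge R_0,\ \rho\ge t^{-\zeta}\}$, with $R_0$ large. On $\mathcal G$ the regularizer is negligible.

**Lemma 3.3 (Radial and transverse increments).**

(a) Everywhere, $\|v\|^2+|\langle\theta,v\rangle|\le C(1+w)$ and $w\le C(1+t^2)$.

(b) On $\mathcal G$, we have $w\asymp\rho^2$ and
$$\mathbb E\|\theta+v\|^2-t^2=-(2-\kappa)w+O(w/t),\tag{3.6}$$
$$\mathbb E\rho(\theta+v)^2-\rho^2=-\chi w+O\big(w(t^{-2\zeta}+\rho/t)\big).\tag{3.7}$$

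(c) If $t\ge R_0$ and $\theta\notin\mathcal G$, then $w\le C(1+t^{-4\zeta}\rho^{-2})$.

*Proof.* For large $t$, Lemma 2.1 and (2.3) give
$$\|v\|^2+|\langle\theta,v\rangle|\le Cw,\qquad w\le CI^2/Q\le Ct^2,$$
where the last step is Cauchy–Schwarz. Local boundedness gives (a) for the remaining $t$.

Choose $R_1$ so that $\langle f,\bar g\rangle\asymp\|f\|^p$ and $\|\bar g\|\asymp\|f\|^{p-1}$ when $\|f\|\ge R_1$. At such points the two summands of $h$ have positive inner product, and
$$Q\ge\|J^\top\bar g\|^2\ge ct^{2L-2}\|f\|^{2p-2}.\tag{3.8}$$
In $\mathcal C$, the last inequality follows from (3.4). Outside $\mathcal C$, it follows from $\|J^\top\bar g\|\ge L\langle f,\bar g\rangle/t$ and $\|f\|\asymp t^L$.

For (b), (3.3) gives $t^m\le Ct^{-2\zeta}\|f\|^p$ on $\mathcal G$. In particular, $t^{m-1}\le Ct^{L-2}\rho\|f\|^{p-1}$. Therefore
$$I=L\langle f,\bar g\rangle\big(1+O(t^{-2\zeta})\big),\qquad Q\asymp t^{2L-2}\|f\|^{2p-2},\qquad Q/I\ge ct^{pL-2}\ge ct.$$
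Since $|\gamma^{-1}-KQ/I|\le\lambda^{-1}+Ks_0$, we obtain
$$\gamma^2Q=\kappa w\big(1+O(1/t)\big),\qquad w\asymp I^2/Q\asymp\rho^2.$$
This proves (3.6). On $\mathcal G\cap\mathcal C$, (3.4) and the bound on $t^{m-1}$ give
$$\gamma\langle\nu,h\rangle=\frac wL\big(1+O(t^{-2\zeta}+\rho/t)\big),\qquad \|(\mathrm{Id}-P)v\|^2\le Cw\rho^2/t^2.$$
Substituting $y=v$ in (3.5) and using $\|v\|\le C\rho$ proves (3.7) there. Outside $\mathcal C$, (3.7) holds because $\rho/t\ge c_0$ and both sides are $O(w)$.

For (c), note that $\rho\le1$. If $\|f\|\ge R_1$, then (3.3) and (3.8) give
$$w\le CI^2/Q\le C\big(\rho^2+t^{2m-2p(L-1)}\rho^{2-2p}\big).$$
If $\|f\|<R_1$, then $\rho\le Ct^{1-L}$, so $w\le\lambda I\le Ct^m\le Ct^{m-2(L-1)}\rho^{-2}$. Since $p\le2$, both bounds imply (c). ∎

### 3.3 Averaging over the Gaussian increment

Very close to $\mathcal M$ the drift step may be long, but the Gaussian increment rarely lands there. To use this fact, we observe the chain just before the noise is added. Set $X_n=\theta_{n-1}+v(\theta_{n-1},Z_n)$. One step of $(X_n)$ is
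$$x\ \longmapsto\ \theta=x+\sigma\xi\ \longmapsto\ x'=\theta+v(\theta,Z).$$
This chain satisfies (M), with $\psi$ the image of $\mathcal N(0,\frac12\sigma^2\mathrm{Id})$ under the drift step.

The invariant laws of the two chains correspond under Gaussian convolution, and $\mathbb E\|\theta_n\|^2=\mathbb E\|X_n\|^2+\sigma^2d$. By local boundedness of $v$ and the conditional Borel–Cantelli lemma, the events $\{\|X_n\|\to\infty\}$ and $\{\|\theta_n\|\to\infty\}$ agree almost surely. It therefore suffices to prove Theorem 3.2 for $(X_n)$. For the rest of this section, $\Delta$ refers to this chain.

Write
$$\tau=1+\|x\|^2,\qquad z=1+\rho(x)^2,\qquad u=z/\tau\in[1/\tau,1],$$
with primes for the values at $x'$. Define
$$\bar w=\mathbb E[w(\theta);\,\theta\in\mathcal G],\qquad Y=(1+w(\theta))\mathbf 1_{\{\theta\notin\mathcal G\}},\qquad \mu=\frac{z+\|\xi\|^2+Y}{\tau}.$$
Lemma 3.3 gives $1+w(\theta)\le C\tau\mu$. With $\alpha=\tau'/\tau-1$ and $\alpha_0=2\sigma\langle x,\xi\rangle/\tau$, we thus have the pathwise bounds
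$$|\alpha_0|\le C\mu^{1/2},\qquad |\alpha-\alpha_0|\le C\mu,\qquad z'/\tau\le C\mu.\tag{3.9}$$

**Lemma 3.4 (Averaged increments).** For every $j\ge1$,
$$\mathbb EY^j\le C_j\tau^{j-1-\zeta},\qquad \mathbb E\mu^j\le C_ju^{\min\{j,\,1+\zeta\}}.\tag{3.10}$$
For large $\tau$, we have $\bar w\asymp z$ and
$$\Delta\tau=\sigma^2d-(2-\kappa)\bar w+O(z\tau^{-\zeta}),\qquad \Delta z=\sigma^2N-\chi\bar w+O(zu^\zeta).\tag{3.11}$$

*Proof.* The bounds (3.10) are immediate for bounded $x$, so let $t=\|x\|$ be large. All the variables involved are polynomially bounded in $t$ and $\|\xi\|$. The event $\|\xi\|>t^{1/2}$ therefore contributes less than any power of $1/t$, and we discard it. On its complement, $\|\theta\|\asymp t$.

We claim that
$$\mathbb P\big(\rho(\theta)\le b,\ \|\xi\|\le t^{1/2}\big)\le Cb^N\le Cb^2,\qquad 0<b\le1.\tag{3.12}$$
If this event is nonempty, then $\rho(x)\le1+\sigma t^{1/2}$. Hence $J=J(\Pi x)+O(t^{L-3/2})$ on the ball of radius $\sigma t^{1/2}$ about $x$. On each slice of this ball parallel to the row space of $J(\Pi x)$, the map $f$ expands distances by at least $ct^{L-1}$. By (3.3), the part of the slice where $\rho\le b$ has diameter at most $Cb$. Integrating the Gaussian density over the slices proves (3.12).

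Lemma 3.3(a),(c) and (3.12) now give
$$\mathbb EY\le Ct^{-2\zeta}+C\int_0^{t^2}\min\{1,t^{-4\zeta}/b\}\,db\le Ct^{-2\zeta}.$$
Together with $Y\le C(\tau+\|\xi\|^2)$ and $u\ge1/\tau$, this proves (3.10).

For $x\in\mathcal C$, (3.5) gives $\mathbb E\rho(\theta)^2=\rho(x)^2+\sigma^2N+O(u^{1/2})$. For $x\notin\mathcal C$, we have $\mathbb E\rho(\theta)^2\asymp z\asymp\tau$. Off $\mathcal G$ the function $\rho$ is bounded, and $\mathbb P(\theta\notin\mathcal G)\le\mathbb EY\to0$. Thus $\bar w\asymp\mathbb E[\rho(\theta)^2;\theta\in\mathcal G]\asymp z$.

Finally, average (3.6) and (3.7) over $\theta\in\mathcal G$. The errors are $O(z/t)$ and $O(z(\tau^{-\zeta}+u^{1/2}))$, respectively. Off $\mathcal G$, the drift step changes $\|\theta\|^2$ and $\rho^2$ by $O(Y)$. Adding the Gaussian contributions gives (3.11). ∎

The next lemma converts these increments into drift formulas. Let $\ell_a(\tau)=(\tau^a-1)/a$, with $\ell_0=\log$. From now on, $a$ ranges over a fixed bounded subinterval of $[-\zeta/4,\infty)$, chosen large enough for the moment under consideration.

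**Lemma 3.5 (Three test functions).** There is $u_0>0$ such that, on $\{u\le u_0\}$ and uniformly in $a$ and $0<\varepsilon\le\zeta/4$,
$$\tau^{1-a}\Delta\ell_a=\sigma^2(d+2a-2)-(2-\kappa)\bar w+O(zu^{\zeta/2}),\tag{3.13}$$
$$\tau^{1-a}\Delta(\tau^au)=\sigma^2N-\chi\bar w+O(zu^{\zeta/2}),\tag{3.14}$$
$$\tau^{1-a}\Delta(\tau^au^{1+\varepsilon})\le u^\varepsilon\big(\sigma^2N-\chi\bar w+C\varepsilon z\big)+Czu^{\zeta/2}.\tag{3.15}$$

*Proof.* Small $u$ forces large $\tau$, so Lemma 3.4 applies. For $b\in[1,2]$, define the remainders $\mathcal R_1,\mathcal R_2$ by
$$\ell_a(\tau')-\ell_a(\tau)=\tau^a\Big[\alpha+\frac{a-1}2\alpha_0^2+\mathcal R_1\Big],\qquad (\tau')^a(u')^b=\tau^a\big[(z'/\tau)^b+\mathcal R_2\big].$$
Choose $\mu_0\in(0,1)$ so that $|\alpha|\le1/2$ when $\mu\le\mu_0$. On that event, (3.9) and Taylor's formula give $|\mathcal R_i|\le C\mu^{3/2}$.

When $\mu>\mu_0$, use $1/\tau\le1+\alpha\le C\mu$ and $u'\le1$. These give $|\mathcal R_i|\le C\tau^{\zeta/4}\mu^j$ with $j=\max\{a,2\}$. If $u\le\mu_0/2$, then $\mu\le2(\|\xi\|^2+Y)/\tau$ on this event. Hence $\mathbb E[\mu^j;\mu>\mu_0]\le C\tau^{-1-\zeta}$ by (3.10).

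Altogether, $\mathbb E|\mathcal R_i|\le Cu^{1+\zeta/2}$. Since $\mathbb E\alpha_0^2=4\sigma^2/\tau+O(\tau^{-2})$, (3.11) yields (3.13) and (3.14).

For (3.15), apply the inequality $s^{1+\varepsilon}\le s+C\varepsilon s^{1+\zeta}$ to $s=z'/z$. By (3.9) and (3.10), $\mathbb Es^{1+\zeta}\le C$. Therefore
$$\mathbb E(z'/\tau)^{1+\varepsilon}-u^{1+\varepsilon}\le\tau^{-1}u^\varepsilon(\Delta z+C\varepsilon z),$$
and (3.11) completes the proof. ∎

### 3.4 Upper and lower barriers

If $K>L/2$, set
$$A=\frac{2-\kappa}{\chi}=L\,\frac{2K-1}{2K-L},\qquad\text{so that}\quad\delta=d-AN.$$
If $K\le L/2$, let $A\ge1$ be arbitrary. Define
$$F_a=\ell_a-A\tau^au,\qquad G_a=\tau^au^{1+\varepsilon},\qquad e_a=\sigma^2(d-AN+2a-2).$$
For small $u_1>0$, define also
$$V_a=\min\{\ell_a,\ F_a+Au_1^{-\varepsilon}G_a\}=\ell_a-A\tau^au\big[1-(u/u_1)^\varepsilon\big]_+.$$
Since $\ell_a-Au_1\tau^a\le V_a\le\ell_a$, this function tends to infinity for $a\ge0$ and is bounded for $a<0$.

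**Proposition 3.6 (Barriers).** There is $\varepsilon\in(0,\zeta/4]$ such that the following hold for all sufficiently small $u_1$.

(a) If $K>L/2$ and $B\ge1$, then on $\{u\le u_1\}$,
$$\Delta G_a\le C\tau^{a-1-\varepsilon},\qquad \Delta(\pm F_a+BG_a)\le\tau^{a-1}\big(\pm e_a+CB\tau^{-\varepsilon}\big).\tag{3.16}$$

(b) Let $K>1/2$. If $a\le1$ or the oracle is exact, then for all large $\tau$,
$$\Delta V_a\le\tau^{a-1}\big(e_a+C\tau^{-\varepsilon}\big),\tag{3.17}$$
where $C$ may depend on $u_1$.

*Proof.* In (a), $\chi>0$. Choose $\varepsilon$ so that $C\varepsilon z\le\chi\bar w/2$ in (3.15). For small $u$,
$$\tau^{1-a}\Delta G_a\le u^\varepsilon(C-2cz)\le C'\tau^{-\varepsilon}-czu^\varepsilon,$$
because $z^\varepsilon(C-cz)$ is bounded above. The choice of $A$ cancels $\bar w$ between (3.13) and (3.14). Thus, for small $u$,
$$|\tau^{1-a}\Delta F_a-e_a|\le Czu^{\zeta/2}\le czu^\varepsilon.$$
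These two estimates prove (3.16).

For (b), the drift of a minimum is at most the drift of the branch that attains it at the starting point.

First let $u\ge u_1$, where that branch is $\ell_a$. If $a\le1$, concavity and (3.11) give $\Delta\ell_a\le\tau^{a-1}\Delta\tau\le-c\tau^a$ for large $\tau$. If the oracle is exact, (3.6) holds pathwise. Then $\tau'\le(1-c)\tau$ whenever $\|\xi\|\le\tau^{1/4}$, and the complementary event is negligible. Again $\Delta\ell_a\le-c\tau^a$, which implies (3.17).

Now let $u\le u_1$. For $K>L/2$, use (a). For $K\le L/2$, put $\omega=(u/u_1)^\varepsilon\le1$. Lemma 3.5 gives
$$\tau^{1-a}\Delta V_a\le e_a-(2-\kappa)\bar w+A\chi(1-\omega)\bar w+CA\big(\varepsilon z+u_1^{\zeta/4}z+\omega\big).$$
The term containing $\chi$ is nonpositive, and $\omega\le u_1^{-\varepsilon}\tau^{-\varepsilon}z$. Choose $\varepsilon$ small, then $u_1$ small, then $\tau$ large. The last term is then at most $(2-\kappa)\bar w$. ∎

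### 3.5 Proof of the classification

*Proof of Theorem 3.2.* **Positive recurrence and finite moments.** Let $0\le q<-\delta$ and $a=1+q/2$. Then $e_a<0$, where $A$ is taken large if $K\le L/2$. By (3.17) and (F1), the case $q=0$ gives positive Harris recurrence for every oracle. For an exact oracle, the general case shows that $\tau^{q/2}$ is integrable.

In the rest of the proof, $K>L/2$.

**Infinite moments and absence of an invariant law.** Let $a\ge1$ satisfy $e_a\ge0$. Put $a'=a-\varepsilon/2$, $B=2u_1^{-1-\varepsilon}$ and
$$\Psi_0=F_a-BG_a-F_{a'}-G_{a'}.$$
Since $e_{a'}=e_a-\sigma^2\varepsilon$, (3.16) gives, for $u\le u_1$ and large $\tau$,
$$\tau^{1-a}\Delta\Psi_0\ge e_a(1-\tau^{-\varepsilon/2})+\sigma^2\varepsilon\tau^{-\varepsilon/2}-C\tau^{-\varepsilon}\ge e_a(1-\tau^{-\varepsilon/2}).\tag{3.18}$$
For $u\ge u_1$ we have $\Psi_0\le-\tau^a+A\tau^{a'}$, while $\Psi_0\to\infty$ along $\mathcal M$.

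Set $\Psi=[\Psi_0-R]_+$ with $R$ large. Then $\Omega=\{\Psi>0\}$ is nonempty, lies in the region of (3.18), and has a complement of positive $\psi$-measure. On $\Omega$ we have $\Delta\Psi\ge\Delta\Psi_0\ge0$.

Apply Lemma 2.2 with $V=\tau^a$ and $\phi=\tau^{a-1}$. By (3.9) we may take
$$M=a\tau^a\alpha_0,\qquad \Xi=C\tau^a\big(\mu+\mu^{\max\{a,2\}}\big).$$
Then $\mathbb EM^2\le CV\phi$, and (3.10) gives $\mathbb E\Xi\le C\tau^{a-1}z$. By (3.13), $\Delta V\le\tau^{a-1}(C-cz)$ on $\Omega$, which verifies the last hypothesis.

Hence no invariant probability integrates $\tau^{a-1}$. For $\delta\ge0$, take $a=1$: there is no invariant probability. For $\delta<0$, take $a=1-\delta/2$: the moment of order $-\delta$ is infinite.

**Recurrence for $\delta\le2$.** Here $e_0\le0$, so (3.17) gives, for large $\tau$,
$$\Delta(V_0+V_{-\varepsilon/2})\le-\sigma^2\varepsilon\tau^{-1-\varepsilon/2}+C\tau^{-1-\varepsilon}\le0.$$
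The chain is Harris recurrent by (F2).

**Transience for $\delta>2$.** Choose $a\in(-\varepsilon,0)$ with $e_a>0$, and set
$$\Phi=\frac1{|a|}-F_a+G_a+G_0=\frac{\tau^a}{|a|}+A\tau^au+G_a+u^{1+\varepsilon}>0.$$
By (3.16), $\Delta\Phi\le0$ on $\Omega'=\{u\le u_1,\ \tau\ge R\}$ for large $R$. We may also assume $\psi(\tau<R)>0$.

Outside $\Omega'$, the function $\Phi$ is at least some $c_1>0$, whereas $\Phi\to0$ along $\mathcal M$. Thus $E=\{\Phi<c_1/2\}$ is nonempty. It has positive $\psi$-measure because $\mathbb E_x\Phi(X_1)<c_1/2$ for $x\in E$. By the maximal inequality for supermartingales, a path started in $E$ stays in $\Omega'$ forever with probability at least $1/2$.

By the strong Markov property, almost no path visits both $E$ and $\{\tau<R\}$ infinitely often. Hence (F4) gives $\|X_n\|\to\infty$ almost surely.

**Mean-square growth for $\delta\ge0$.** Summing (3.17) with $a=1$ and using (F3) gives $\limsup_n\mathbb EV_1(X_n)/n\le\sigma^2\delta$. Since $V_1\ge(1-Au_1)\tau-1$ and $u_1$ can be arbitrarily small, the upper bound in (3.2) follows.

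For the lower bound, use $\Psi$ with $a=1$. Its drift is nonnegative everywhere, and (3.18) applies on $\Omega$. By Lemma 3.4, $\Delta\tau\le C-cz$ globally. Hence
$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\mathbb P\big(z(X_k)>R'\big)\le\frac{C}{R'}.$$
For each $R'$, the set $\Omega$ contains all of $\{z\le R'\}$ outside some ball. Using (F3) and letting $R'\to\infty$, we obtain $\liminf_n\mathbb E\Psi(X_n)/n\ge\sigma^2\delta$. Finally, $\Psi\le\tau+A\tau^{1-\varepsilon/2}$, and the second term has expectation $o(n)$ by Jensen's inequality and the upper bound. ∎

## 4 Radial denominators on ReLU networks

We now turn to the radial denominators used by TUSLA and RELTA, and drop Assumption 2. Let $\theta=(W_1,\dots,W_L)$, and let $f$ stack the outputs
$$W_L\,\varphi\big(W_{L-1}\cdots\varphi(W_1x_i)\big)$$
over finitely many inputs $x_i$, not all zero. Here $\varphi$ is the ReLU, a leaky ReLU or the identity, and $J$ is the backpropagation Jacobian.

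If $P_j$ is the coordinate projection onto layer $j$, then
$$J(\theta)P_j\theta=f(\theta),\qquad j=1,\dots,L.\tag{4.1}$$
This identity underlies the balancedness law of Du, Hu and Lee [17]. Let $n_*$ be the number of weights in the smallest layer. Setting that layer to zero gives a subspace of codimension $n_*$ on which $f$ vanishes. Accordingly, let $\delta_*$ be (3.1) with $N$ replaced by $n_*$.

**Theorem 4.1 (Failure of radial taming).** For such a network, let Assumption 1 hold with $m<p(L-1)$. Let $D_\lambda\ge1$ be any function of $\|\theta\|$ with $D_\lambda\ge K\lambda Q/I$ outside a ball, where $K>L/2$ and $\delta_*>0$. Then (1.1) has no invariant probability, and
$$\liminf_{n\to\infty}\frac{\mathbb E\|\theta_n\|^2}{n}\ge\frac{2\lambda\delta_*}{\beta}.$$

*Proof.* We first show that $\gamma t^m\to0$. Choose $\theta^*=(\theta^*_{<L},W_L^*)$ with $f(\theta^*)\ne0$ and both blocks of norm one. Put $b=t^{m/p-L+1}$, which tends to zero, and consider
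$$\theta=\big(\sqrt{t^2-b^2}\,\theta^*_{<L},\ bW_L^*\big).$$
At this point $\|f\|^p\asymp t^m$ and $I\asymp t^m$. By (4.1), $b\sqrt Q\ge\langle P_L\theta,h\rangle\ge ct^m$. Thus $\gamma t^m\le\kappa It^m/Q\le Cb^2$. Since $\gamma$ is radial, this bound holds on the whole sphere of radius $t$.

Let $P_*$ project onto the smallest layer. Set $A=(2-\kappa)/\chi>1$ and $\Psi_0=\|\theta\|^2-A\|P_*\theta\|^2$. By (4.1) and the first step, $\gamma\langle P_*\theta,h\rangle=w/L+o(1)$ as $t\to\infty$. Using $\mathbb E\|P_*H\|^2\le Q$ and $\gamma^2Q\le\kappa w$, we obtain, for the chain (1.1),
$$\Delta\Psi_0\ge\Big(\frac{2A}L-2-(A-1)\kappa\Big)w+\sigma^2(d-An_*)-o(1)=\sigma^2\delta_*-o(1).\tag{4.2}$$

Apply Lemma 2.2 with $\Psi=[\Psi_0-R]_+$ for large $R$, $V=1+\|\theta\|^2$, $\phi=1$, and
$$M=2\sigma\langle\theta,\xi\rangle,\qquad \Xi=2|\langle\theta,v\rangle|+\|v+\sigma\xi\|^2.$$
Outside a ball, Lemma 2.1 gives $\mathbb E\Xi\le C(1+w)$, and (2.1) gives $\Delta V\le\sigma^2d-(2-\kappa)w$. The hypotheses hold, so there is no invariant probability. Summing (4.2) and using (F3) and $\Psi_0\le\|\theta\|^2$ proves the growth bound. ∎

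**Corollary 4.2 (TUSLA and RELTA denominators).** Suppose $m<p(L-1)$, the layers are not all of equal size, and $r\ge r_*$. Then there is no invariant probability in either of the following cases:

(a) $D_\lambda=1+\sqrt\lambda\,t^{2r}$, with $\lambda$ sufficiently small;

(b) $D_\lambda=\sqrt{1+(K'\lambda[t^{2r}-s_0]_+)^2}$, with $K'$ sufficiently large and any $\lambda>0$.

*Proof.* Here $d>Ln_*$, so $\delta_*>0$ for large $K$. By Lemma 2.1, the balance holds with $K=1/(C_0\sqrt\lambda)$ in (a) and with $K=K'/(2C_0)$ in (b). ∎

For a bias-free network with widths $784\to256\to128\to10$, we have $d=234752$ and $n_*=1280$. With square loss and weight decay, Theorem 4.1 applies as soon as the balance constant satisfies $K\ge1.52$. This constant multiplies $Q/I$. It is not the radial coefficient used in the experiments of [1], and the theorem makes no claim about those runs.

## 5 Discussion

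The $Q/I$ balance ensures that the drift step points inward on average. It does not ensure that the step is long enough to offset the Gaussian noise. A regularizer of degree $p(L-1)$ supplies this missing condition. Below that degree, the remaining restoring force comes from oscillation across the zero cone, and increasing $K$ damps this oscillation. An online estimate of $Q/I$ therefore cannot always be made safe by multiplying it by a large factor.

The results describe long-time behavior at a fixed step size. For small $\lambda$, escape from the bulk may be very slow, and we do not estimate its time scale. We also do not quantify the stationary bias inside the stable window.

For fully connected networks the zero cone is singular, and Theorem 4.1 gives only an obstruction, for radial denominators. The exact score on such networks remains open. So do the single-output case $N=1$ and the exact moment index under mini-batching, for which Theorem 3.2 gives the upper bound $-\delta$.

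## Appendix A. Details for the escape criterion

*Proof of Lemma 2.2.* Suppose $\pi$ is an invariant probability with $\pi(\phi)<\infty$. For $x\in\Omega$ we have $\mathbb E_x\Psi(X_1)>0$, so $\psi(\Omega)>0$.

Let $T=\min\{n\ge1:X_n\notin\Omega\}$. Kac's formula [18, Chapter 10] gives
$$\pi(\phi)=\int_{\Omega^c}\pi(dy)\,\mathbb E_y\sum_{k<T}\phi(X_k).$$
The inner expectation is therefore finite for some $y\in\Omega^c$. The one-step law from $y$ charges $\Omega$, so some $x\in\Omega$ satisfies
$$\Gamma:=\mathbb E_x\sum_{k<T}\phi(X_k)<\infty.$$
In particular, $T<\infty$ almost surely from $x$.

Let $M_{k+1}$ and $\Xi_{k+1}$ be the variables of the hypothesis at step $k$. Telescoping $\Delta V$ gives
$$\mathbb E_x\sum_{k<n\wedge T}\Xi_{k+1}\le C\Gamma+C'V(x).$$
Put $S_n=\mathbb E_x\max_{k\le n\wedge T}V(X_k)$, which is finite. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
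$$\mathbb E_x\max_{j\le n\wedge T}\Big|\sum_{k<j}M_{k+1}\Big|\le C\,S_n^{1/2}\Big(\mathbb E_x\sum_{k<n\wedge T}\frac{M_{k+1}^2}{V(X_k)}\Big)^{1/2}\le C\sqrt{S_n\Gamma}.$$
Hence $S_n\le C(V(x)+\Gamma)+C\sqrt{S_n\Gamma}$, and $\sup_nS_n<\infty$.

The submartingale $\Psi(X_{n\wedge T})$ is therefore dominated by an integrable variable. It follows that $0=\mathbb E_x\Psi(X_T)\ge\Psi(x)>0$, a contradiction. ∎
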